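# KL-Constrained Policy Iteration with a Baseline Has Regret $T\exp(-\Theta(\log^* T))$

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust region policy optimization (TRPO) with a fixed KL radius is known to incur linear regret on a two-armed Gaussian bandit, when an arm missing from a batch is assigned reward zero. We study the same exact update with the usual importance-weighted advantages, centered at the batch mean. We show that the algorithm then learns. On every Gaussian or non-degenerate Bernoulli bandit with a unique best arm, for every radius and every batch size of at least two, its expected regret is $T\exp(-\Theta(\log^*T))$, where $\log^*$ is the iterated logarithm. For two arms we determine the regret up to a constant factor. Sample paths behave very differently from the mean. Almost surely, the number $N_T$ of suboptimal pulls satisfies $\log^*N_T/\log^*T\to\gamma$ for an explicit $\gamma\in(0,1)$ that does not depend on the radius, so $N_T$ grows more slowly than every fixed iterate of the logarithm. The policies converge to the optimum in probability, but not almost surely. With three or more arms, removing the importance weights makes the regret linear again.

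## 1. Introduction

Approximate policy iteration is commonly stabilized by keeping each policy close to its predecessor in KL divergence. TRPO (Schulman et al., 2015) does this with a hard constraint, while most of the theory concerns a penalty.

Lazić et al. (2021) showed that the two choices respond differently to noise. A constrained update moves to the boundary of the trust region however weak the evidence is, so one misleading batch can undo any amount of progress. On a two-armed Gaussian bandit, they proved that misleading batches arrive at a constant rate, and hence that exact TRPO has linear regret.

In their model, an arm that is absent from a batch has estimated reward zero. A batch containing only the best arm therefore moves the policy to the other arm whenever its average reward is negative. With centered advantages this cannot happen: such a batch makes no comparison and causes no update. A nearly deterministic policy is then rarely disturbed, but this protects bad policies as much as good ones. We ask:

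> *If its advantages are centered, does TRPO with a fixed radius and a fixed batch size learn the best arm?*

We show that it does, at an unusual rate. Suppose the most likely arm has probability $1-\varepsilon$ and wins a comparison. The constraint then allows $\varepsilon$ to drop to about $e^{-\eta/\varepsilon}$, where $\eta$ is the radius. A streak of $m$ wins thus freezes the policy for a time comparable to a tower of exponentials of height $m$. At time $T$, TRPO is playing the first arm to have won about $\log^*T$ comparisons in a row. This is the wrong arm with probability $\exp(-\Theta(\log^*T))$.

With more than two arms, the best arm may become too improbable to be compared at all. We show that the importance weights make the improbable arms take turns, so the best arm returns. Without these weights it can be lost forever.

## 2. Preliminaries

We consider a bandit with arms $1,\dots,n$, where $n\ge2$. Each pull of arm $a$ gives an independent reward from a fixed distribution with mean $r(a)$. The regret is $R_T=\sum_{t\le T}(\max_a r(a)-r_t)$. Let $N_T$ be the number of the first $T$ pulls that go to arms other than arm 1. If arm 1 is the unique best arm, then $\mathbb E[R_T]\asymp\mathbb E[N_T]$, where $\asymp$ denotes equality up to constant factors.

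**Algorithm.** Fix a radius $\eta>0$ and a phase length $\tau\ge2$, and let $\pi_1$ be uniform. In phase $k$, the learner draws a batch $\mathcal D_k$ of $\tau$ pulls from $\pi_k$. It computes the batch mean $\bar r_k$, which is the least-squares estimate of the value, and sets

$$
\pi_{k+1}=\arg\max_{\pi}\ \frac1\tau\sum_{t\in\mathcal D_k}\frac{\pi(a_t)}{\pi_k(a_t)}\,(r_t-\bar r_k)
\quad\text{s.t.}\quad D_{\rm KL}(\pi_k\,\|\,\pi)\le\eta. \tag{1}
$$

If the objective vanishes identically, then $\pi_{k+1}=\pi_k$. We call this algorithm TRPO.

**Towers.** Let $M_0=1$ and $M_{m+1}=e^{M_m}$. The iterated logarithm is $\log^*x=\min\{m\ge0:x\le M_m\}$.

**Comparisons.** For $a\ne b$, let $\bar X_a$ be the average of $\tau-1$ rewards of arm $a$, and let $X_b$ be one reward of arm $b$.

*Assumption 1.* For all $a\neq b$, both $\bar X_a>X_b$ and $\bar X_a<X_b$ have positive probability.

The probability that an incumbent $a$ withstands a challenger $b$ is

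$$
h_{ab}=\mathbb P(\bar X_a>X_b\mid \bar X_a\ne X_b)\in(0,1).
$$

*Assumption 2.* For all $b\ne1$, $h_{1b}>h_{b1}$.

Both assumptions hold for every $\tau\ge2$ in the following two cases, when arm 1 has the unique largest mean.

- For Gaussian rewards with variances $\sigma_a^2>0$,
$$h_{ab}=\Phi\bigg(\frac{r(a)-r(b)}{\sqrt{\sigma_a^2/(\tau-1)+\sigma_b^2}}\bigg),$$
where $\Phi$ is the standard normal cdf. Hence $h_{1b}>1/2>h_{b1}$.
- For Bernoulli rewards with means in $(0,1)$,
$$\frac{h_{ab}}{1-h_{ab}}=\frac{1-r(b)}{r(b)}\cdot\frac{1-(1-r(a))^{\tau-1}}{1-r(a)^{\tau-1}},$$
which is strictly increasing in $r(a)$ and strictly decreasing in $r(b)$.

Finally, define
$$
\gamma_b=\frac{\log h_{1b}}{\log h_{b1}}\in(0,1),\qquad \gamma=\max_{b\ne1}\gamma_b .
$$

## 3. Related work

### 3.1 Constrained policy updates

The closest work is Lazić et al. (2021). For two Gaussian arms with means $\pm\Delta/2$ and variance $\sigma^2$, they prove
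$$\mathbb E[R_T]\ge\frac\Delta2\,\Phi\Big(-\frac{\sqrt\tau\Delta}{2\sigma}\Big)(1-e^{-\eta})(T-\tau).$$
Their update coincides with (1) whenever both arms appear in the batch. Our results do not contradict their bound, but show that it depends on the treatment of single-arm batches. Importance weighting as in (1) is used in sample-based TRPO and in their own reinforcement learning experiments.

With exact advantages, convergence under hard constraints is studied by Kuba et al. (2022). The form of the maximizer of a linear function over a KL ball is standard (Filippi et al., 2010). Russo (2026) compares how different trust regions treat rare actions. We know of no earlier sublinear regret bound for the exact constrained update with noisy rewards, a fixed radius and a fixed batch size.

### 3.2 Regularized and gradient updates

Several guarantees stated for TRPO concern the penalized update (Neu et al., 2017; Shani et al., 2020), as does the regret bound of Abbasi-Yadkori et al. (2019). On-policy natural policy gradient can commit to a suboptimal arm, depending on its baseline (Chung et al., 2021), and the true value baseline restores convergence (Mei et al., 2022). Softmax policy gradient converges almost surely for every constant step size (Mei et al., 2024), and Lattimore (2026) bounds its regret for small step sizes. In these methods the step scales with the estimated advantage. Update (1) is invariant to that scale, and by Theorem 1 it does not converge almost surely.

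### 3.3 Rules based on rare events

Long success runs were used deliberately in finite-memory bandit rules by Robbins (1956) and Cover (1968). Our Lemma 9 is a perturbed version of the classical problem of which of two runs occurs first (Feller, 1968). Darling (1952) showed that a sum of variables with slowly varying tails is dominated by its largest term, which is the picture behind our holding-time estimates. Cowan and Katehakis (2015) construct policies with arbitrarily slow almost sure regret, using sample means and a prescribed exploration function. TRPO has neither: its only state is the current policy.

## 4. Convergence and regret

**Theorem 1.** *Let $n\ge2$, $\tau\ge2$ and $\eta>0$, and suppose that Assumptions 1 and 2 hold. There are constants $c,C>0$ such that TRPO satisfies the following.*

1. *For all large $T$,*
$$T e^{-C\log^*T}\le\mathbb E[N_T]\le Te^{-c\log^*T}.$$
2. *Almost surely,*
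$$\lim_{T\to\infty}\frac{\log^*N_T}{\log^*T}=\gamma .$$
3. *For all large $k$, $\ \mathbb P\big(\pi_k(1)<1-k^{-1/4}\big)\le e^{-c\log^*k}$. However, almost surely $\limsup_k\pi_k(b)=1$ for every arm $b$.*

Write $\log^{(i)}$ for the $i$-fold logarithm. Since $\log^{(i)}T>M_{\log^*T-i-1}$ for large $T$, the first two parts imply that for every fixed $i$,
$$
\mathbb E[N_T]=\omega\big(T/\log^{(i)}T\big)\qquad\text{and}\qquad N_T=o\big(\log^{(i)}T\big)\ \text{ almost surely}.
$$

For two arms we can identify the exponent in the first part.

**Theorem 2.** *If in addition $n=2$, then $\mathbb E[N_T]\asymp T\,(h_{21}/h_{12})^{\log^*T}$.*

On the instance of Lazić et al. (2021), with $x=(\Delta/\sigma)\sqrt{1-1/\tau}$, this gives
$$
\mathbb E[R_T]\asymp T\left(\frac{\Phi(-x)}{\Phi(x)}\right)^{\log^*T},\qquad \gamma=\frac{\log\Phi(x)}{\log\Phi(-x)} .
$$
For their parameters $\Delta=\sigma=1$ and $\tau=20$, the base is about $0.20$ and $\gamma\approx0.10$. Neither number depends on $\eta$. Neither tends to zero as $\tau\to\infty$, because a rare challenger is typically judged on a single reward.

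The proofs are in the supplementary material. For intuition, let $m=\log^*T$ and suppose that arms 1 and $b$ are competing. Arm 1 needs about $h_{1b}^{-m}$ comparisons to produce a streak of length $m$, after which the policy is frozen beyond time $T$. Arm $b$ produces such a streak first with probability about $(h_{b1}/h_{1b})^m$, and this event dominates the expectation. Otherwise, the longest streak of arm $b$ has length about $\gamma_bm$, and it costs a tower of that height.

Assumption 2 does not mention the means, so Theorem 1 also shows how skewed rewards can mislead TRPO. Let arm 1 pay $1/(4\tau)$ deterministically, and let arm 2 be Bernoulli with mean $1/(2\tau)$. Then $h_{12}=1-1/(2\tau)$ and $h_{21}\le(\tau-1)/(2\tau)$, so both assumptions hold. For every radius, the fraction of pulls given to the inferior arm 1 tends to one almost surely.

## 5. The role of importance weights

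Every nontrivial update (1) divides the probabilities of all unpulled arms by a common factor of at least $e^\eta$ (Lemma 4). While two suboptimal arms compete, the best arm therefore decays quickly.

It returns because a defeated challenger $b$ is divided by an additional factor of order $1/\pi_k(b)$. Once a streak exceeds the previous record by a few wins, this factor is typically larger than every ratio between the rare arms. Each defeated challenger then falls behind the arms still waiting, and the best arm soon becomes the most likely challenger (Lemma 11).

To see that the weights are needed, consider the unweighted objective $\sum_a\pi(a)\widehat A_k(a)$. Here $\widehat A_k(a)$ is the batch average of arm $a$ minus $\bar r_k$, or zero if $a$ was not pulled. For two arms this gives the same update as (1).

**Proposition 3.** *Let $n\ge3$, $\tau\ge2$ and $\eta>0$, and suppose that Assumption 1 holds. With the unweighted objective, $\pi_k(1)\to0$ with positive probability. In particular, the expected regret is linear if arm 1 is the unique best arm.*

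## 6. Discussion

A hard KL constraint does not average noise across iterations. With centered advantages it accumulates evidence through the lengths of winning streaks, and on Gaussian and Bernoulli bandits this suffices for sublinear regret without any tuning. The expected regret is nevertheless almost linear, so our results support the preference of Lazić et al. (2021) for regularization.

The results are asymptotic. At any feasible horizon $\log^*T\le4$, and our constants depend on $\eta$, $\tau$ and the instance. We have not determined the exponent of the expected regret for $n\ge3$. We also do not treat approximate solutions of (1), or problems in which several states share one constraint.

## References

- Abbasi-Yadkori, Y., Bartlett, P., Bhatia, K., Lazić, N., Szepesvári, C., and Weisz, G. Politex: Regret bounds for policy iteration using expert prediction. *ICML*, 2019.
- Chung, W., Thomas, V., Machado, M. C., and Le Roux, N. Beyond variance reduction: Understanding the true impact of baselines on policy optimization. *ICML*, 2021.
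- Cover, T. M. A note on the two-armed bandit problem with finite memory. *Information and Control*, 1968.
- Cowan, W. and Katehakis, M. N. Minimal-exploration allocation policies: Asymptotic, almost sure, arbitrarily slow growing regret. arXiv:1505.02865, 2015.
- Darling, D. A. The influence of the maximum term in the addition of independent random variables. *Trans. Amer. Math. Soc.*, 1952.
- Feller, W. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley, 1968.
- Filippi, S., Cappé, O., and Garivier, A. Optimism in reinforcement learning and Kullback–Leibler divergence. *Allerton*, 2010.
- Kuba, J. G., Schroeder de Witt, C., and Foerster, J. Mirror learning: A unifying framework of policy optimisation. *ICML*, 2022.
- Lattimore, T. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.
- Lazić, N., Hao, B., Abbasi-Yadkori, Y., Schuurmans, D., and Szepesvári, C. Optimization issues in KL-constrained approximate policy iteration. arXiv:2102.06234, 2021.
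- Mei, J., Chung, W., Thomas, V., Dai, B., Szepesvári, C., and Schuurmans, D. The role of baselines in policy gradient optimization. *NeurIPS*, 2022.
- Mei, J., Dai, B., Agarwal, A., Vaswani, S., Raj, A., Szepesvári, C., and Schuurmans, D. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.
- Neu, G., Jonsson, A., and Gómez, V. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.
- Robbins, H. A sequential decision problem with a finite memory. *PNAS*, 1956.
- Russo, D. Success conditioning as policy improvement: The optimization problem solved by imitating success. arXiv:2601.18175, 2026.
- Schulman, J., Levine, S., Abbeel, P., Jordan, M., and Moritz, P. Trust region policy optimization. *ICML*, 2015.
- Shani, L., Efroni, Y., and Mannor, S. Adaptive trust region policy optimization: Global convergence and faster rates for regularized MDPs. *AAAI*, 2020.

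---

# Supplementary material

Constants $c,C>0$ may change from line to line. They depend only on the instance, on $\eta$ and $\tau$, and on the exponents $\gamma',\gamma''$ where these appear. "Large $m$" means $m$ above such a constant. We often use that $M_{m+1}/M_m$ eventually exceeds any fixed iterated exponential of $m$.

## A. Auxiliary lemmas

For a batch with mean $\bar r$, let $w_a=\tau^{-1}\sum_{t:a_t=a}(r_t-\bar r)$, so that $\sum_aw_a=0$. The batch is *effective* if $w\ne0$. From now on, an *update* means an update from an effective batch. Let $p^j$ be the policy after $j$ updates. This is a Markov chain, and "time" refers to its index $j$. We write $p_a$ for the probability of an arm and $p(S)$ for that of a set.

- A *duel* is an effective batch containing exactly two distinct arms. Arm $a$ *beats* $b$ in it if $w_a>0>w_b$.
- The *leader* and the *runner-up* are the two most probable arms, with ties broken in any way we choose. The mass outside the leader is $\varepsilon(p)$, and the mass outside both is $s(p)$.
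- Arm $a$ is *at level* $m$ if $1-p_a\le1/M_m$. It is then also at all lower levels.
- $\zeta_m$ is the first time at which some arm is at level $m$.

**Lemma 4 (One update).** *Let an update take a fully supported $p$ to $q$. Then $q$ is fully supported, and the ratios $u_a=p_a/q_a$ satisfy the following.*

*(a) There are $\lambda>0$ and $u_0\ge e^\eta$ such that $u_a=u_0-w_a/(\lambda p_a)$ for all $a$.*

*(b) For every nonempty set $S$, $\ 1/q(S)\le\exp((1+\eta)/p(S))$. If every pulled arm has probability at least $\delta$, then $u_a\le\exp(1+\eta/\delta)$ for all arms $a$.*

*(c) Suppose that $a$ beats $b$, and let $y=1-p_a$. Every arm other than $a$ has ratio at least $e^\eta$, and $u_b/u_0\ge(1-e^{-\eta})p_a/p_b$. If $y\le1/e$, then $1-q_a\le e^{-\eta/y}$.*

*Proof.* (a) The feasible set is compact and convex, lies in the interior of the simplex, and satisfies Slater's condition. The KKT conditions give $w_a/p_a+\lambda u_a=\nu$ for some $\nu$ and some $\lambda\ge0$. Since $w$ takes both signs, $\lambda>0$, and so $\sum_ap_a\log u_a=\eta$. Put $u_0=\nu/\lambda$. Averaging the KKT conditions under $p$ and using $\sum_a w_a=0$ gives $u_0=\sum_ap_au_a$. This is at least $e^\eta$ by Jensen's inequality.

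(b) We may assume that $S$ is a proper subset. Let $x=p(S)$ and $x'=q(S)$. By the log-sum inequality and $v\log(v/v')\ge v-v'$,
$$\eta\ge x\log\frac x{x'}+(1-x)\log\frac{1-x}{1-x'}\ge x\log\frac x{x'}-x .$$
Thus $x/x'\le\exp(1+\eta/x)$, and the first claim follows from $e/x\le e^{1/x}$. Taking singletons bounds $u_a$ for pulled arms. An unpulled arm has ratio $u_0$, which is smaller than $u_b$ for any $b$ with $w_b<0$.

(c) By (a), all arms other than $a$ have ratio at least $u_0\ge e^\eta$, so $0<u_a<1$. Since $w_b=-w_a$, we have $u_b=u_0+(u_0-u_a)p_a/p_b$. Hence
$$(1-e^{-\eta})\,p_a/p_b\le u_b/u_0\le1/p_b .$$
If $y\le 1/e$, then $p_b\log(1/p_b)\le y\log(1/y)$, and so
$$\eta\le y\log u_0+p_b\log(1/p_b)\le y\log(u_0/y).$$
Therefore $1-q_a\le y/u_0\le e^{-\eta/y}$. ∎

Set $\alpha=\min\{1-e^{-\eta},1/n\}$ and $\beta=e^{-(1+\eta)/\alpha}<\alpha$. We will use three facts without further comment. The leader has probability at least $\alpha$. The winner of a duel has probability at least $\alpha$ immediately afterwards. An arm with probability at least $\alpha$ has probability at least $\beta$ one update later.

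**Lemma 5 (Towers).** *There is an integer constant $d$ such that:*

*(a) in any $j$ updates, $\log^*(1/p(S))$ increases by at most $j+d$, for every nonempty $S$;*

*(b) if arm $a$ wins $j$ consecutive duels, $\log^*(1/(1-p_a))$ increases by at least $j-d$.*

*Proof.* We use that $\log^*e^x=1+\log^*x$ for $x>0$, and that multiplication by a positive constant changes $\log^*$ by a bounded amount. A prime denotes the value after one update.

For (a), let $x=2(1+\eta)/p(S)$. Lemma 4(b) gives $x'\le2(1+\eta)e^{x/2}\le e^x$, because $2(1+\eta)\le e^{1+\eta}\le e^{x/2}$.

For (b), let $x=\eta/(2(1-p_a))\ge\eta/2$. By Lemma 4(c), each win multiplies $x$ by at least $e^\eta$. After a bounded number of wins, $x$ is large enough that Lemma 4(c) gives $x'\ge(\eta/2)e^{2x}\ge e^x$ at every further win. ∎

**Lemma 6 (Sampling).** *Let $a$ be the leader of $p$, and write $\varepsilon=\varepsilon(p)$ and $s=s(p)$. A batch is effective with probability $\asymp\varepsilon$. Conditionally on being effective:*

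*(a) for each $b\ne a$, the events "$a$ beats $b$" and "$b$ beats $a$" each have probability at least $cp_b/\varepsilon$, which is bounded below by a constant if $b$ is the runner-up;*

*(b) the batch meets a set $S$ with probability at most $Cp(S)/\varepsilon$;*

*(c) it contains two distinct arms other than $a$ with probability at most $Cs$;*

*(d) if $b$ is the runner-up, $a$ beats $b$ with probability $h_{ab}+O(\varepsilon+s/\varepsilon)$.*

*Proof.* An effective batch contains an arm other than $a$, which has probability at most $\tau\varepsilon$. A batch consists of $\tau-1$ pulls of $a$ and one pull of $b$ with probability at least $n^{1-\tau}p_b$. Together with Assumption 1, this proves the first claim and (a). Part (b) is a union bound.

Of two distinct arms other than $a$, at least one is not the runner-up. The event in (c) therefore has unconditional probability at most $2\tau^2\varepsilon s$.

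For (d), an effective batch with $\tau-1$ pulls of $a$ and one of $b$ is won by $a$ with probability exactly $h_{ab}$. Any other effective batch has two pulls outside $\{a\}$ or one outside $\{a,b\}$. This has unconditional probability at most $\tau^2\varepsilon^2+\tau s$. ∎

**Lemma 7.** *For large $m$:*

*(a) from any initial policy, $\mathbb E[\zeta_m]\le e^{Cm}$;*

*(b) if $s(p^0)\le1/M_m$, then with probability at least $1-e^{-m}$ we have $s(p^j)\le1/M_{m-1}$ for all $j\le\zeta_{m+1}$;*

*(c) from the uniform policy, with probability at least $1-e^{-m}$, every arm has probability at least $1/M_{m+2}$ at time $\zeta_m$.*

*Proof.* (a) A leader that wins a duel remains the leader. By Lemma 6(a), from any policy it wins the next $m+d+1$ updates with probability at least $c^{m+d+1}$. It is then at level $m$ by Lemma 5(b). Apply this to consecutive blocks of $m+d+1$ updates.

(b) A duel between the leader and the runner-up does not increase $s$. A duel between the leader and another arm has probability at most $Cs/\varepsilon$, and the new value of $s$ is then at most $\varepsilon$. All remaining updates have total probability at most $Cs$. Hence $\mathbb E[s(p^{j+1})\mid p^j]\le Cs(p^j)$.

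By (a), we can choose $J\le e^{Cm}$ with $\mathbb P(\zeta_{m+1}>J)\le e^{-2m}$. Markov's inequality bounds the failure probability by $e^{-2m}+\sum_{j\le J}C^jM_{m-1}/M_m\le e^{-m}$.

(c) By (a), $\mathbb P(\zeta_m>M_m)\le e^{Cm}/M_m$. Before $\zeta_m$ we have $\varepsilon>1/M_m$. By Lemma 6(b), each such update involves an arm of probability below $M_m^{-3}$ with probability at most $CM_m^{-2}$. So with probability at least $1-e^{-m}$, we have $\zeta_m\le M_m$ and none of the first $\zeta_m$ updates involves such an arm. Lemma 4(b) then gives
$$\min_ap_a^{\zeta_m}\ge n^{-1}\exp\big(-M_m(1+\eta M_m^3)\big)\ge e^{-M_{m+1}}=1/M_{m+2}.\qquad∎$$

## B. Proof of Theorem 1

### B.1 Two competing arms

Call $p$ *$(a,b,m)$-balanced* if $p_a,p_b\ge\beta$ and $1-p_a-p_b\le1/M_m$. Let $d_0=d+\log^*(1/\beta)$.

**Lemma 8 (Streaks).** *Start from an $(a,b,m)$-balanced policy, and let $i\le m-d_0-2$. The probability that $a$ beats $b$ in each of the next $i$ updates is $\asymp h_{ab}^i$.*

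*Proof.* Suppose that $a$ has beaten $b$ in the first $j<i$ updates. By Lemma 5(a), $p_a$ and $p_b$ are at least $1/M_{m-2}$. By Lemma 4(c), the other arms have total mass at most $1/M_m$, and $1-p_a\le e^{-\eta j}$. So $a$ and $b$ are the two most probable arms, and $s/\varepsilon\le M_{m-2}/M_m\le Ce^{-j}$.

By Lemma 6(a), the conditional probability of another win is at least $c$. Once $e^{-\eta j}<1/2$, arm $a$ is the leader, and by Lemma 6(d) this probability is $h_{ab}+O(e^{-\eta j}+e^{-j})$. The errors are summable, so multiplying over $j$ proves the claim. ∎

A *race* starts from an $(a,b,m)$-balanced policy and has two targets $\ell_a,\ell_b$. It ends as soon as $a$ is at level $\ell_a$, or $b$ is at level $\ell_b$, or an update has involved a third arm. Let $F_a$ be the event that it ends with $a$ at level $\ell_a$ and with no third arm involved. Define $F_b$ similarly.

**Lemma 9 (Races).** *There is an integer constant $d_1$ such that, whenever $d_1\le\ell_a,\ell_b\le m-d_1$,*
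$$
\mathbb P(F_a\cup F_b)\ge1-e^{-m},\qquad \mathbb P(F_a)\asymp\frac{h_{ab}^{\ell_a}}{h_{ab}^{\ell_a}+h_{ba}^{\ell_b}} .
$$

*Proof.* Take $d_1\ge d_0+d+3$ large enough that $1/M_{d_1}<\beta$ and that every $m\ge 2d_1$ counts as large. Let $\sigma$ be the end of the race. Before $\sigma$, the other arms have mass at most $1/M_m$, and $\varepsilon>1/M_{m-2}$. In particular $\sigma\le\zeta_m$. By Lemmas 6(b) and 7(a), a third arm is involved with probability at most $e^{Cm}M_{m-2}/M_m\le e^{-m}$.

Call a time $j<\sigma$ *central* if $p_a^j,p_b^j\ge\beta$. The policy at a central time is $(a,b,m)$-balanced. Let $V\in[1,\infty)$ be the expected number of central times. We claim that $\mathbb P(F_a)\asymp Vh_{ab}^{\ell_a}$.

On $F_a$, there is a central time $j$ from which $a$ wins every update until $\sigma$. If $b$ never wins, take $j=0$. Otherwise, let $i$ be the time just after the last win of $b$. Then $p_b^i\ge\alpha$ and $p_b^{i+1}\ge\beta>p_b^\sigma$, so $i+1<\sigma$. Arm $a$ wins the update leading to $p^{i+1}$, so $j=i+1$ is central. In both cases Lemma 5(a) gives $\sigma-j\ge\ell_a-d_0$. A union bound over central times and Lemma 8 give $\mathbb P(F_a)\le CVh_{ab}^{\ell_a}$.

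Conversely, let $U$ count the central times from which $a$ beats $b$ in the next $\ell_a+d+1$ updates. By Lemma 8, $\mathbb E[U]\ge cVh_{ab}^{\ell_a}$. By Lemma 5(b), the race ends in $F_a$ during the first such streak. After a bounded number of steps of that streak, $p_b<\beta$, so there are no further central times. Thus $U\le C\mathbf 1_{F_a}$, which proves the claim.

In the same way, $\mathbb P(F_b)\asymp Vh_{ba}^{\ell_b}$. The events $F_a$ and $F_b$ are disjoint, and their probabilities sum to a number in $[1/2,1]$. This determines $V$ up to constants. ∎

### B.2 Many arms

Fix $\gamma'\in(\gamma,1)$. Call a policy *$m$-good* if arm 1 is at level $m$, or if the policy is $(1,b,m)$-balanced for some $b$.

**Lemma 10 (Arm 1 keeps the lead).** *Start from an $m$-good policy. With probability at least $1-Ce^{-cm}$, no arm other than 1 is at level $\lfloor\gamma'm\rfloor$ at any time $j\le\zeta_{m+1}$. On this event, the policy at time $\zeta_{m+1}$ is $(m+1)$-good.*

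*Proof.* We may assume that $m$ is large. Let $\ell=\lfloor\gamma'm\rfloor$ and $m'=m-1-d_1$. We divide the trajectory into alternating races and climbs, beginning with whichever the initial policy allows.

Each race starts from a $(1,b,m-1)$-balanced policy, with target $m'$ for arm 1 and target $\ell$ for $b$. It *fails* unless $F_1$ occurs. By Lemma 9 and $h_{1b}=h_{b1}^{\gamma_b}$, the failure probability is at most
$$Ch_{b1}^{\ell}/h_{1b}^{m}+e^{1-m}\le Ch_{b1}^{(\gamma'-\gamma)m}+e^{1-m}\le Ce^{-cm}.$$

A *climb* starts with arm 1 at level $m'$, and continues while arm 1 wins duels. It is *completed* as soon as arm 1 is at level $m+1$, possibly immediately. By Lemma 5(b) it lasts at most $d+d_1+3$ updates, so by Lemma 6(a) it is completed with probability at least $c$. It *fails* if one of its updates involves two distinct arms other than 1. By Lemma 6(c), this has probability at most $C/M_{m'}$.

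A climb that neither fails nor is completed ends with some arm $b$ beating arm 1, so that $p_1,p_b\ge\beta$. If $s\le1/M_{m-1}$ at that time, the policy is $(1,b,m-1)$-balanced, and we start a new race.

We stop at the first completed climb, the first failure, or the first violation of this bound on $s$. The expected number of races and climbs is at most $C$, so we stop at a failure with probability at most $Ce^{-cm}$. A stop of the third kind happens before $\zeta_{m+1}$, so it has probability at most $e^{-m}$ by Lemma 7(b). In the remaining case we stop at $\zeta_{m+1}$, and no arm other than 1 has been at level $\ell$. ∎

**Lemma 11 (Every arm can return).** *Let $L=d+n+3$ and let $m$ be large. Suppose that arm $a$ is at level $m$, and that $b\ne a$ satisfies $p_b\ge1/M_{m+2}$. With probability at least $c$, the chain reaches an $(a,b,m)$-balanced policy within $L$ updates.*

*Proof.* Consider the following sequence of outcomes. As long as some arm other than $a$ is strictly more probable than $b$, arm $a$ beats the runner-up. After that, $b$ beats $a$. By Lemma 6(a), each step has conditional probability at least $c$. At the end, $p_a,p_b\ge\beta$ and all other arms have only decreased, so the policy is $(a,b,m)$-balanced.

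It remains to bound the number of steps. For $x\notin\{a,b\}$, the ratio $p_x/p_b$ is initially at most $M_{m+2}$. Arm $b$ takes part in no duel before the last step. By Lemma 4, the ratio is therefore unchanged when another arm is beaten, and is multiplied by $u_0/u_x\le\min\{1,C\varepsilon\}$ when $x$ is beaten.

After $d+4$ wins, arm $a$ is at level $m+3$, so $C\varepsilon\le1/M_{m+2}$. Any arm $x$ beaten from then on satisfies $p_x\le p_b$ until the last step. Hence there are at most $(d+4)+(n-2)+1=L$ steps. ∎

For $\ell\le m$, let $H(\ell,m)$ be the event that no arm other than 1 is at level $\ell$ at any time $j\le\zeta_{m+1}$.

**Lemma 12.** *Start from the uniform policy.*

*(a) $\mathbb P\big(H(\lfloor\gamma'm\rfloor,m)\big)\ge1-Ce^{-cm}$.*

*(b) Let $b\ne1$ and $0<\gamma''<\gamma_b$. With probability at least $1-Ce^{-cm}$, arm $b$ is at level $\lfloor\gamma''m\rfloor$ at some time $j\le\zeta_m$.*

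*Proof.* We may assume that $m$ is large. Let $L'=L+d+2$. For a large $m_0$ chosen below, set $m_i=m_0+iL'$. Lemma 5(a), applied from time $\zeta_{m_i}-1$ to the complement of each arm, shows that
$$\zeta_{m_i}+L<\zeta_{m_{i+1}}. \tag{2}$$
Let $\mathcal F_i$ be the history up to $\zeta_{m_i}$. Suppose that $E_i\in\mathcal F_i$ and $G_i\in\mathcal F_{i+1}$ satisfy $\mathbb P(G_i\mid\mathcal F_i)\ge c$ on $E_i$. Successive conditioning gives
$$
\mathbb P\Big(\bigcap_{i<I}G_i^c\Big)\le(1-c)^I+\sum_{i<I}\mathbb P(E_i^c). \tag{3}
$$

(a) Let $\ell=\lfloor\gamma'm\rfloor$, $m_0=\lfloor\ell/2\rfloor$ and $I=\lfloor m_0/L'\rfloor$. Let $E_i$ be the event of Lemma 7(c) at level $m_i$. Let $G_i$ be the event that an $m_0$-good policy is visited before $\zeta_{m_{i+1}}$. On $E_i$, either arm 1 is at level $m_i$ at time $\zeta_{m_i}$, or Lemma 11 applies with $b=1$. By (2) and (3), with probability at least $1-Ce^{-cm}$ the chain visits an $m_0$-good policy before $\zeta_\ell$.

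In that case no arm has been at level $\ell$ up to the first such visit. From this visit, apply Lemma 10 successively with the parameters $m_0,m_0+1,\dots,m$, using the strong Markov property. The total failure probability is at most $\sum_{i\ge m_0}Ce^{-ci}$. If no application fails, then $H(\ell,m)$ holds.

(b) Let $\ell=\lfloor\gamma''m\rfloor$, $m_0=\lceil\gamma''m/\gamma_b\rceil$ and $I=\lfloor(m-m_0)/L'\rfloor$. Let $E_i$ be the event that, at time $\zeta_{m_i}$, arm 1 is at level $m_i$ and $p_b\ge1/M_{m_i+2}$. By (a) and Lemma 7(c), $\mathbb P(E_i^c)\le Ce^{-cm_i}$. Let $G_i$ be the event that $b$ reaches level $\ell$ by time $\zeta_{m_{i+1}}$.

On $E_i$, with probability at least $c$, Lemma 11 gives a $(1,b,m_i)$-balanced policy within $L$ updates. Start a race there, with target $m_i-d_1$ for arm 1 and target $\ell$ for $b$. Since $\ell\le\gamma_bm_i$, Lemma 9 applies and $h_{b1}^\ell\ge h_{1b}^{m_i}$, so $\mathbb P(F_b)\ge c$. During the race no arm is at level $m_i$ before the last step, so by (2) the race ends by time $\zeta_{m_{i+1}}$. Thus $\mathbb P(G_i\mid\mathcal F_i)\ge c$ on $E_i$, and (3) completes the proof. ∎

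### B.3 From updates to pulls

Let $W_j$ be the number of phases in the $j$th holding period, during which $p^j$ is played. Given the chain, the $W_j$ are independent geometric variables with success probabilities $\asymp\varepsilon(p^j)$. Let $\Theta_m=\tau\sum_{j<\zeta_m}W_j$ be the number of pulls made before $p^{\zeta_m}$ is adopted. By Lemma 7(a),
$$\mathbb E[\Theta_m]\le e^{Cm}M_m. \tag{4}$$

Let $Y_j$ count the pulls of arms other than 1 in the $j$th holding period. By Wald's identity,
$$\mathbb E[Y_j\mid p^0,\dots,p^j]\le C(1-p_1^j)/\varepsilon(p^j).$$
This is at most $C$ if arm 1 is the leader. It is therefore at most $CM_\ell$ whenever no arm other than 1 is at level $\ell$. Hence
$$\mathbb E\Big[\mathbf 1_{H(\ell,m)}\sum_{j<\zeta_{m+1}}Y_j\Big]\le e^{Cm}M_\ell.$$

On $H(\ell,m)$, arm 1 is at level $m+1$ at time $\zeta_{m+1}$. The policy does not change while only arm 1 is pulled. So the next $\lfloor M_m\rfloor$ pulls all go to arm 1, except with probability at most $M_m/M_{m+1}$. Markov's inequality now gives
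$$
\mathbb P\big(N_{\lfloor M_m\rfloor}>M_{\ell+1}\big)\le\mathbb P\big(H(\ell,m)^c\big)+\frac{M_m}{M_{m+1}}+\frac{e^{Cm}M_\ell}{M_{\ell+1}}. \tag{5}
$$
For $\ell=\lfloor\gamma'm\rfloor$, the right side is at most $Ce^{-cm}$ by Lemma 12(a).

**Part 1.** Let $m=\log^*T$, so that $M_{m-1}<T\le M_m$. Take $\ell=\lfloor\gamma'm\rfloor$ in (5). For large $T$ we have $M_{\ell+1}\le M_{m-2}<\log T$, and so
$$\mathbb E[N_T]\le\log T+CTe^{-cm}.$$
Decreasing $c$ gives the upper bound.

For the lower bound, regard arm 2 as the leader of the uniform policy. With probability at least $c^{m+d+2}$, it wins the first $m+d+2$ updates and reaches level $m+1$. With conditional probability at least $1/2$, it then receives the next $T$ pulls. On this event, the policy in force at each of the first $T$ pulls gives arm 2 probability at least $1/n$. Since $\mathbb E[N_T]$ is the expected sum of $1-\pi(1)$ over these $T$ policies, $\mathbb E[N_T]\ge Tc^{m+d+2}/(2n)$.

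**Part 2.** By (5) and the Borel–Cantelli lemma, almost surely $\log^*N_{\lfloor M_m\rfloor}\le\gamma'm+1$ for all large $m$. Letting $\gamma'\downarrow\gamma$ along a sequence gives $\limsup_T\log^*N_T/\log^*T\le\gamma$.

Now take $b$ with $\gamma_b=\gamma$, let $0<\gamma''<\gamma$, and put $\ell=\lfloor\gamma''m\rfloor$. With probability at least $1-Ce^{-cm}$, all of the following hold:

- Arm $b$ reaches level $\ell$ by time $\zeta_m$, by Lemma 12(b).
- $\Theta_m\le M_{m+1}/2$, by (4).
- The $\lceil M_{\ell-1}\rceil$ pulls after $b$ first reaches level $\ell$ all go to $b$. This fails with probability at most $2M_{\ell-1}/M_\ell$.

On this event, $N_T\ge M_{\ell-1}$ for all $T>M_{m+1}$, and in particular whenever $\log^*T=m+2$. By Borel–Cantelli, almost surely $\liminf_T\log^*N_T/\log^*T\ge\gamma''$. Let $\gamma''\uparrow\gamma$ along a sequence.

**Part 3.** By Lemma 12, every arm almost surely reaches every level. All holding periods are finite, so $\limsup_k\pi_k(b)=1$ for every $b$.

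For convergence in probability, let $m=\log^*k$, $\ell=\lfloor\gamma'm\rfloor$ and $S_j=\sum_{i<j}W_i$. Phase $k$ lies in the $j$th holding period if and only if $S_j<k\le S_j+W_j$. Condition on the chain, and consider an index $j$ with $\varepsilon(p^j)>k^{-1/4}$.

- If $\varepsilon(p^i)>k^{-1/2}$ for all $i<j$, then Markov's inequality gives $\mathbb P(S_j+W_j\ge k)\le C(j+1)k^{-1/2}$.
- Otherwise, one of the independent summands of $S_j$ has all its atoms bounded by $Ck^{-1/2}$, and hence so does $S_j$. Then $\mathbb P(S_j<k\le S_j+W_j)\le Ck^{-1/2}\,\mathbb E[W_j]\le Ck^{-1/4}$.

Choose $J\le e^{Cm}$ with $\mathbb P(\zeta_{m+1}>J)\le e^{-m}$. The bounds above, summed over $j\le J$, total at most $CJ^2k^{-1/4}\le e^{-m}$ for large $k$. Also, $\mathbb P(W_{\zeta_{m+1}}<k)\le Ck/M_{m+1}\le e^{-m}$.

So with probability at least $1-Ce^{-cm}$, the event $H(\ell,m)$ holds and $\pi_k=p^j$ for some $j\le\zeta_{m+1}$ with $\varepsilon(p^j)\le k^{-1/4}$. Since $k^{-1/4}\le1/M_\ell$ for large $k$, the leader of $\pi_k$ is at level $\ell$ and must be arm 1. Decreasing $c$ completes the proof. ∎

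## C. Proof of Theorem 2

Let $\kappa=h_{21}/h_{12}<1$, and let $m=\log^*T$ be large. With two arms, the uniform policy is $(1,2,m')$-balanced for every $m'$. Lemma 9 therefore applies to all large targets, and every race ends in $F_1$ or $F_2$.

For the upper bound, use target $m+1$ for arm 1 and target $m-3$ for arm 2. Lemma 9 gives $\mathbb P(H(m-3,m)^c)\le C\kappa^m$. For $\ell=m-3$, the other two terms of (5) are $o(\kappa^m)$. Hence
$$\mathbb E[N_T]\le M_{m-2}+CT\kappa^m\le CT\kappa^m.$$

For the lower bound, use target $m-3$ for both arms, so that the race ends at $\zeta_{m-3}$. Let $G$ be the event that $F_2$ occurs, that arm 2 then wins $d+5$ further duels, and that it receives the following $T$ pulls. The further wins bring it to level $m+1$ by Lemma 5(b). So $\mathbb P(G)\ge c\kappa^m$ by Lemmas 9 and 6(a). By (4),
$$\mathbb P(\Theta_{m-3}>T/2)\le2e^{Cm}M_{m-3}/M_{m-1}=o(\kappa^m).$$
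On $G\cap\{\Theta_{m-3}\le T/2\}$, the policy in force at every pull $t\in(T/2,T]$ gives arm 2 probability at least $1/2$. Therefore $\mathbb E[N_T]\ge cT\kappa^m$. ∎

## D. Proof of Proposition 3

The unweighted objective is nonzero exactly when $w\ne0$, and $\widehat A(a)$ has the sign of $w_a$. So the terminology of Appendix A and Lemma 6 still apply. The KKT conditions now give $u_a=u_0-\widehat A(a)/\lambda$ for some $u_0$ and some $\lambda>0$, and the constraint is again active.

**One duel.** Suppose that $a$ beats $b$, with $n_a$ and $n_b$ pulls respectively. Since $n_a\widehat A(a)+n_b\widehat A(b)=0$,
$$u_a<u_0=\frac{n_au_a+n_bu_b}{\tau}<u_b,\qquad u_a<1,\qquad u_0\ge u_b/\tau .$$
With $y=1-p_a$, the constraint gives $\eta\le y\log u_b$. The odds $p_a/y$ are thus multiplied by at least
$$u_0/u_a\ge1+(e^{\eta/y}-1)/\tau.$$
This factor is bounded away from 1, and it is at least $e^{\eta/y}/\tau$. A leader starts with odds at least $1/(n-1)$. The argument of Lemma 5(b) therefore shows that a leader that wins $i$ consecutive duels is at level $i-d'$, for a constant $d'$ and all $i\ge d'$.

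**A potential.** Let
$$Z=\frac{1-p_2-p_3}{p_2p_3}\ \ge\ p_1.$$
A duel between arms 2 and 3 multiplies $Z$ by $u_2u_3/u_0$. This is at most $\tau$ times the ratio $u$ of the winner, and so at most $\tau$.

Suppose that one of these two arms is the leader. A *reversal* of length $B$ is a sequence of $B$ updates in which the leader beats the other arm $B-1$ times and then loses to it. Before the last duel, the mass outside the leader is some $y\le1/M_{B-1-d'}$. After it, the loser has probability at most $e^{-\eta}$, and the arms other than 2 and 3 have mass at most $\tau y$. For large $B$ the winner therefore has probability at least $\alpha/2$, so its ratio is at most $2y/\alpha$. Hence a reversal multiplies $Z$ by at most
$$\delta_B=\frac{2\tau^B}{\alpha M_{B-1-d'}}.$$

If $Z\le1$, then arms 2 and 3 are the two most probable arms. By Lemma 6, each beats the other with probability at least some constant $c_1>0$, and another arm is involved with probability at most $CZ$.

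**Contraction.** Fix $B$ so large that $\delta_B<1$ and $c_1^B\log\delta_B+B\log\tau<0$. The function
$$\varphi(\theta)=c_1^B\delta_B^\theta+(1-c_1^B)\tau^{B\theta}$$
satisfies $\varphi(0)=1$ and $\varphi'(0)<0$. Fix $\theta\in(0,1)$ with $\varphi(\theta)<1$.

Consider a block of $B$ updates that starts with $Z\le\tau^{-B}$. Call it *clean* if all its updates are duels between arms 2 and 3, and its final value $Z'$ is at most $\tau^{-B}$. Along such duels the potential stays at most 1, so the block is a reversal with probability at least $c_1^B$. If $Z\le\tau^{-2B}$, the first condition for being clean implies the second. After enlarging $C$ to cover $Z>\tau^{-2B}$, we obtain
$$
\mathbb E\big[(Z')^\theta\,\mathbf 1_{\rm clean}\big]\le\varphi(\theta)Z^\theta,\qquad \mathbb P(\text{not clean})\le CZ\le CZ^\theta .
$$

Start from a value $Z_0\le\tau^{-B}$ and iterate over consecutive blocks. The probability that some block is not clean is at most $CZ_0^\theta/(1-\varphi(\theta))$, which is below $1/2$ for small $Z_0$. On the event that all blocks are clean, the values of $Z^\theta$ at the block boundaries are almost surely summable. Within a clean block $Z$ grows by a factor of at most $\tau^B$, so $Z\to0$.

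Finally, regard arm 2 as the leader of the uniform policy. A sufficiently long reversal has positive probability by Lemma 6(a), and it makes $Z$ as small as required. Thus $\pi_k(1)\to0$ with positive probability, and Fatou's lemma gives $\liminf_T\mathbb E[N_T]/T>0$. ∎
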